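# SHARP ACCURACY BARRIERS FOR NEARLY CONSISTENT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two nonexpansive mappings move some point of the unit ball by at most $\varepsilon\le1$. We study the smallest common residual that a deterministic method can guarantee with a bounded number of evaluations. It equals $\sqrt{2\varepsilon+\varepsilon^2}$ in infinite-dimensional Hilbert spaces, and it is at least this large in every infinite-dimensional Banach space. In $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, it has order $\varepsilon^{1/\max\{p,2\}}$, and we find the leading constant. A lower bound of the same order holds in $\ell_p^d$ for common solutions of an accretive inclusion and a system of variational inequalities, even for randomized methods with subexponentially many evaluations. For suitable parameters, the best iterate of Yang's viscosity method attains this order. For proximal mappings of polyhedral functions on Euclidean spaces, the residual $\sqrt{\varepsilon+\varepsilon^2}$ separates polynomial time from NP-hardness.

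**Keywords.** Accretive operator; Common fixed point; Lower bound; Modulus of convexity; Viscosity method.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 65K15, 68Q17.

## 1. Introduction

Throughout, $X$ is a nonzero real Banach space and $C$ is a closed convex subset containing the origin. Recall that a mapping is nonexpansive if it is $1$-Lipschitz. A retraction $\Pi_C$ of $X$ onto $C$ is sunny if it is constant on each segment $[x,\Pi_Cx]$.

For smooth $X$, let $J$ be the normalized duality mapping and put $J_qx=\|x\|^{q-2}Jx$. An operator $B$ is accretive if $\langle x'-y',J(x-y)\rangle\ge0$ whenever $x'\in Bx$ and $y'\in By$. It is $m$-accretive if, in addition, each resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, $\lambda>0$, is defined on all of $X$. A mapping $A$ is inverse strongly accretive of order $q$ if $\langle Ax-Ay,J_q(x-y)\rangle\ge a\|Ax-Ay\|^q$ for some $a>0$ and all $x,y$.

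We measure convexity by
$$\omega_X(\varepsilon)=\sup\{\|v\|:\ \|u\|=1,\ \|u+v\|\le1+\varepsilon,\ \|u-v\|\le1+\varepsilon\},\qquad\varepsilon>0.$$
This is the inverse of Milman's modulus of convexity [1]. It tends to zero with $\varepsilon$ exactly when $X$ is uniformly convex.

In 2006, Aoyama, Iiduka and Takahashi [2] studied variational inequalities for accretive operators. Systems of two such inequalities lead to the fixed points of
$$G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2);\tag{1.1}$$
see [3]. Similarly, the zeros of $A+B$ are the fixed points of
$$T=J^B_\lambda(I-\lambda A).\tag{1.2}$$
Here $A,A_1,A_2$ are inverse strongly accretive of order $q$, $B$ is $m$-accretive with domain in $C$, and the step sizes are small enough to make $G$ and $T$ nonexpansive. In 2019, Yang [4] treated both problems at once by the iteration
$$\begin{cases}w_n=t_nx_n+(1-t_n)Gy_n,\\ y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTw_n,\\ x_{n+1}=\delta_nx_n+(1-\delta_n)Ty_n,\end{cases}\tag{1.3}$$
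where $f$ is a contraction (in [4], $\lambda$ may also vary with $n$). Under conditions on the weights, Yang obtained strong convergence in uniformly convex and $q$-uniformly smooth spaces, provided that $\Omega=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)\ne\emptyset$.

This last hypothesis is fragile, because $\operatorname{Fix}(G)$ moves with the step sizes while $\operatorname{Fix}(T)$ does not. For $X=C=\mathbb R$, $A_1x=x-1$ and $A_2x=x$, the fixed point of $G$ is $\mu_1/(\mu_1+\mu_2-\mu_1\mu_2)$. So an arbitrarily small change of $\mu_1$ can make $\Omega$ empty. What remains is a point with a small residual
$$r(x)=\max\{\|x-Tx\|,\|x-Gx\|\}.$$
We call nonexpansive mappings $T,G:C\to C$ *$\varepsilon$-consistent* if $r(z)\le\varepsilon$ for some $z\in C$ with $\|z\|\le1$. Other radii are covered by scaling.

A *method with $N$ evaluations* chooses $x^1,\dots,x^N\in C$ one after another, receives $Tx^k$ and $Gx^k$, and returns $x^{N+1}\in C$. Each choice may depend in any way on the earlier answers. A randomized method is a random choice of such a method. Let $\theta_X(\varepsilon)$ be the infimum of the numbers $\eta$ for which some deterministic method, with some fixed $N$, returns a point with $r\le\eta$ for every $\varepsilon$-consistent pair on $C=X$.

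Much is known about one mapping with a fixed point. The residual $O(1/N)$ is attainable in every normed space [5]. It is optimal in Hilbert spaces [6], even if derivatives are available [7]. Recently, Diakonikolas, Guzmán and Martínez-Rubio [8] proved high-accuracy lower bounds in $\ell_p^d$ that are nearly linear in $d$. For several mappings, Bruck's lemma on convex combinations [9] and quantitative results such as those of Kohlenbach [10] lead to upper estimates. To our knowledge, $\theta_X(\varepsilon)$ has not been determined in the literature, even for Hilbert spaces.

For one mapping, every residual larger than $\varepsilon$ is attainable (Remark 3.3). In this paper, we show that two mappings behave differently. For $0<\varepsilon\le1$ and infinite-dimensional $X$, one has $\theta_X(\varepsilon)\ge\sqrt{2\varepsilon+\varepsilon^2}$, with equality in Hilbert spaces. For a class of spaces that includes $\ell_p$ and $L_p[0,1]$, one has $\theta_X(\varepsilon)\sim\omega_X(\varepsilon)$ as $\varepsilon\to0$ (Theorem 3.4). In $\ell_p^d$, $1<p<\infty$, the barrier persists up to a factor $6$ for mappings of the form (1.1)–(1.2), unless exponentially many evaluations are used (Theorem 3.5). With suitable weights, the best iterate of (1.3) reaches it up to a constant (Theorem 3.7). Finally, we locate the exact threshold of NP-hardness for Euclidean proximal mappings of polyhedral functions (Theorem 3.8).

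Hiding a direction from all evaluations is a standard device of oracle complexity [11]. Singer and Vondrák [12] used concentration in this way for convex optimization with erroneous values. Our upper bounds are quantitative forms of the idea in [9].

## 2. Preliminaries

**Lemma 2.1.** *Let $\varepsilon,\rho>0$ and $\omega=\omega_X$.*

(a) *$\varepsilon\le\omega(\varepsilon)\le1+\varepsilon$, and $\omega(M\varepsilon)\le M\omega(\varepsilon)$ for $M\ge1$.*

(b) *If $\|u\|\le\rho$ and $\|u\pm v\|\le\|u\|+\rho\varepsilon$ for both signs, then $\|v\|\le\rho\,\omega(\varepsilon)$.*

(c) *If $\|x\|,\|y\|\le s\le\rho$, $0<b\le t\le1-b$ and $\|tx+(1-t)y\|\ge s-\rho\varepsilon$, then $b\|x-y\|\le\rho\,\omega(\varepsilon)$.*

*Proof.* The three claims in (a) follow from the choice $v=\varepsilon u$, from $2v=(u+v)-(u-v)$, and from $u\pm v/M=(1-1/M)u+(u\pm v)/M$. For (b), write $u=\|u\|u_0$ with $\|u_0\|=1$. Then
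$$\|\rho u_0\pm v\|\le\rho-\|u\|+\|u\pm v\|\le\rho(1+\varepsilon).$$
For (c), apply (b) to $u=tx+(1-t)y$ and $v=b(x-y)$, noting that $u\pm v\in[x,y]$. □

**Lemma 2.2.** [13, 14] *Let $1<p<\infty$. The spaces $\ell_p^d$ with $d\ge2$, $\ell_p$ and $L_p[0,1]$ have the same modulus $\omega=\omega_p(\varepsilon)$. It is the positive solution of*
$$1+\omega^p=(1+\varepsilon)^p\quad(p\ge2),\qquad(1+\omega)^p+|1-\omega|^p=2(1+\varepsilon)^p\quad(p\le2).$$
*In $\ell_p^2$, the supremum is attained at $u=(1,0)$, $v=(0,\omega)$ if $p\ge2$, and at $u=2^{-1/p}(1,1)$, $v=2^{-1/p}(\omega,-\omega)$ if $p\le2$.*

Indeed, the inequalities of Clarkson and Hanner bound $\|u+v\|^p+\|u-v\|^p$ from below by $2\|u\|^p+2\|v\|^p$ for $p\ge2$, and by $(\|u\|+\|v\|)^p+|\|u\|-\|v\||^p$ for $p\le2$. The stated vectors give equality.

**Lemma 2.3.** [15] *Let $\xi$ be uniformly distributed on $\{-1,1\}^d$, let $c_1,\dots,c_d\in[-1,1]$, and let $\tau>0$. Then $\frac1d\sum_i\xi_ic_i>\tau$ with probability at most $e^{-\tau^2d/2}$.*

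**Lemma 2.4.** [16] *Let $X$ be infinite-dimensional, $k\in\mathbb N$ and $\tau>0$. Then some $k$-dimensional subspace of $X$ has a Euclidean norm $|\cdot|$ with $|y|\le\|y\|\le(1+\tau)|y|$.*

**Lemma 2.5.** [17] *If $k$ closed sets cover the unit sphere of a $k$-dimensional normed space, then one of them contains two antipodal points of the sphere.*

The next lemma is essentially known; see Bellare and Rogaway [18] and Brieden [19]. We include a proof of the form that we need.

**Lemma 2.6.** *Fix $\tau\in(0,1)$. Let $K$ be a rational polytope, given by inequalities, that contains $0$ and lies in the Euclidean unit ball. It is NP-hard to distinguish the case where $K$ contains a unit vector from the case where $\|y\|^2\le\tau$ on $K$.*

*Proof.* A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ between finite alphabets for each edge $e$. Labels $\alpha$ and $\beta$ on the left and right ends of $e$ satisfy $e$ if $\pi_e(\alpha)=\beta$. By [20, 21], it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\tau$.

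By repeating all edges equally often, assume that there are $n^2$ of them. Let $K$ consist of the vectors $(y_{e,\alpha})$ such that

- $y_{e,\alpha}\ge0$ and $\sum_\alpha y_{e,\alpha}\le1/n$;
- $y_{e,\alpha}$ depends only on $\alpha$ and the left end of $e$;
- $\sum_{\pi_e(\alpha)=\beta}y_{e,\alpha}$ depends only on $\beta$ and the right end of $e$.

Then $K$ contains $0$ and lies in the unit ball, and a labeling that satisfies all edges gives a unit vector in $K$.

Conversely, let $y\in K$. Label the vertices independently, giving the left end of $e$ the label $\alpha$ with probability at least $ny_{e,\alpha}$, and the right end the label $\beta$ with probability at least $n\sum_{\pi_e(\alpha)=\beta}y_{e,\alpha}$. Then $e$ is satisfied with probability at least $n^2\sum_\alpha y_{e,\alpha}^2$. Hence some labeling satisfies at least a fraction $\|y\|^2$ of the edges. □

The following construction underlies all of our bounds on the number of evaluations.

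**Lemma 2.7.** *Let $\varepsilon>0$, $0<\tau<1$ and $L=1+\varepsilon-\tau$. Let $z,v\in X$ satisfy $\|z\|=1$ and $\|z\pm v\|\le L$. Let $g:X\to[0,1-\tau]$ be $1$-Lipschitz with $g(z)=1-\tau$. Then*
$$S_\pm x=\pm v+\frac{g(x)}{L}(z\mp v)\tag{2.1}$$
*is an $\varepsilon$-consistent pair of nonexpansive mappings on $X$. If $g(x)=0$, then $S_\pm x=\pm v$ and $r(x)\ge\|v\|$.*

*Proof.* The mappings are nonexpansive because $\|z\mp v\|\le L$. Moreover, $z-S_\pm z=(\varepsilon/L)(z\mp v)$ has norm at most $\varepsilon$. Finally, $\|x-v\|+\|x+v\|\ge2\|v\|$. □

## 3. Main results

For a Banach space $E$, we give $\ell_p^d(E)$ the norm $(\frac1d\sum_i\|x_i\|^p)^{1/p}$, or $\max_i\|x_i\|$ if $p=\infty$. The factor $1/d$ does not change the isometry class.

**Theorem 3.1.** *Let $E$ be a nonzero Banach space and $1\le p\le\infty$. Suppose that $X$ contains $\ell_p^d(E)$ as the range of a linear projection $P$ of norm one. Let $0<\varepsilon\le1$, $0<\sigma<1$ and $\eta<(1-\sigma)\omega_E(\varepsilon)$. For every randomized method with $N$ evaluations, there is an $\varepsilon$-consistent pair on $X$ for which the output satisfies $r>\eta$ with probability at least*
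$$1-(N+1)e^{-\sigma^2\varepsilon^2d/2}.$$

*Proof.* Put $\tau=\sigma\varepsilon$ and $L=1+\varepsilon-\tau$. Choose $u,w'\in E$ with $\|u\|=1$, $\|u\pm w'\|\le1+\varepsilon$ and $(1-\sigma)\|w'\|>\eta$. By convexity, $w=(1-\sigma)w'$ satisfies $\|u\pm w\|\le L$.

Let $u^*$ be a functional of norm one with $u^*(u)=1$, and let $\chi(s)=\max\{-1,\min\{s,1\}\}$. For $\xi\in\{-1,1\}^d$, define
$$z_\xi=(\xi_1u,\dots,\xi_du),\qquad v=(w,\dots,w),$$
$$g_\xi(x)=\max\Big\{0,\ \frac1d\sum_{i=1}^d\xi_i\,\chi\big(u^*((Px)_i)\big)-\tau\Big\}.$$
Then $\|z_\xi\|=1$, $\|z_\xi\pm v\|\le L$ and $\|v\|>\eta$. Since $\frac1d\sum_i\|(Px)_i\|\le\|x\|$, the function $g_\xi$ is $1$-Lipschitz. It takes values in $[0,1-\tau]$, and $g_\xi(z_\xi)=1-\tau$. So Lemma 2.7 gives an $\varepsilon$-consistent pair $S^\xi_\pm$.

Fix the random choices of the method and run it on the constant mappings $v$ and $-v$. The resulting points $x^1,\dots,x^{N+1}$ do not depend on $\xi$. For uniformly distributed $\xi$, Lemma 2.3 shows that $g_\xi$ vanishes at all of them with probability at least $1-(N+1)e^{-\tau^2d/2}$.

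In that event, induction on $k$ shows that the method chooses the same points $x^k$ and receives the same answers when it is run on $S^\xi_\pm$. Its output then has residual at least $\|v\|>\eta$. Averaging over the random choices of the method, one finds a single $\xi$ with the stated property. □

The lower bound is complemented by an upper bound that holds in every Banach space.

**Theorem 3.2.** *Let $T,G:C\to C$ be $\varepsilon$-consistent.*

(i) *If $0<\varepsilon\le1$, then a deterministic method with $O(\varepsilon^{-3/2})$ evaluations finds a point with*
$$r(x)\le\omega_X(\varepsilon)+7\sqrt{\varepsilon\,\omega_X(\varepsilon)}.$$
*The implied constant is absolute.*

(ii) *If $X$ is a Hilbert space, $\varepsilon>0$ and $\eta>\omega:=\sqrt{2\varepsilon+\varepsilon^2}$, then a deterministic method with at most $1+4\eta^2/(\eta^2-\omega^2)^2$ evaluations finds a point with $r(x)\le\eta$.*

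*Proof.* Fix $z\in C$ with $\|z\|\le1$ and $r(z)\le\varepsilon$. Put $W=(T+G)/2$. Then
$$\|Sx-z\|\le\|x-z\|+\varepsilon,\qquad S\in\{T,G,W\},\ x\in C.\tag{3.1}$$

(i) Put $\omega=\omega_X(\varepsilon)$, $h=\sqrt{\varepsilon\omega}$ and $s=\varepsilon/h$. Then $s\omega=h$, and Lemma 2.1(a) gives $\omega\le2$, $h\ge\varepsilon$ and $\sqrt{\varepsilon/2}\le s\le1$.

First let $y_0=0$ and $y_{k+1}=Wy_k/(1+h)$. By (3.1),
$$\|y_{k+1}-z\|\le\frac{\|y_k-z\|+\varepsilon+h}{1+h},$$
so $\|y_k-z\|\le1+s$ for all $k$. Also $\|y_1\|\le3$, and hence $\|y_{k+1}-y_k\|\le3(1+h)^{-k}$. Since $Wy_k-y_k=hy_{k+1}+(y_{k+1}-y_k)$, one gets
$$\|Wy_k-y_k\|\le2h+\varepsilon+3(1+h)^{-k}.\tag{3.2}$$
Choose $k=O(\varepsilon^{-1}\log(3/\varepsilon))$ so that the last term is at most $\varepsilon$.

Next let $x_0=y_k$, $x_{j+1}=Wx_j$ and $D_j=\|x_j-z\|$. Since $W$ is nonexpansive, $\|x_j-Wx_j\|\le2h+2\varepsilon$ for all $j$. Let $j$ be the first index with $D_{j+1}\ge D_j-s\varepsilon$. Then
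$$j\le\frac{1+s}{s\varepsilon}\le3\varepsilon^{-3/2},\qquad D_j\le1+s,\qquad D_{j+1}\le\rho:=1+s+\varepsilon.$$
Put $u=x_{j+1}-z$ and $v=(Tx_j-Gx_j)/2$, so that $u+v=Tx_j-z$ and $u-v=Gx_j-z$. By (3.1),
$$\|u\pm v\|\le D_j+\varepsilon\le\|u\|+\rho\varepsilon.$$
Lemma 2.1(b) yields $\|v\|\le\rho\omega$. Therefore
$$r(x_j)\le\rho\omega+2h+2\varepsilon=\omega+3h+\varepsilon\omega+2\varepsilon\le\omega+7h.$$
The method returns the point of least residual among the $x_j$ with $j\le3\varepsilon^{-3/2}$.

(ii) Put $t=(\eta^2-\omega^2)/(2\eta^2)$ and $x_0=0$. As long as $r(x_k)>\eta$, choose $S\in\{T,G\}$ with $\|x_k-Sx_k\|>\eta$ and let $x_{k+1}=(1-t)x_k+tSx_k$. If $\|x_k-z\|\le1$, then (3.1) gives $\|Sx_k-z\|^2\le\|x_k-z\|^2+\omega^2$. Hence
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+t\omega^2-t(1-t)\eta^2=\|x_k-z\|^2-t^2\eta^2.$$
By induction this holds at every step, so there are at most $(t\eta)^{-2}$ steps. □

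**Remark 3.3.** Estimate (3.2) holds for every $h>0$. If $T=G$, it gives any residual larger than $\varepsilon$ after a number of evaluations that does not depend on the space. The barrier in Theorem 3.1 therefore comes from asking for a *common* approximate solution.

**Theorem 3.4.** *Let $X$ be infinite-dimensional and $0<\varepsilon\le1$.*

(i) *$\theta_X(\varepsilon)\ge\sqrt{2\varepsilon+\varepsilon^2}$, with equality if $X$ is a Hilbert space.*

(ii) *Suppose that, for some $p\in[1,\infty]$, an isometric copy of $X\oplus_pX$ is the range of a linear projection of norm one in $X$. Then*
$$\omega_X(\varepsilon)\le\theta_X(\varepsilon)\le\big(1+O(\varepsilon^{1/4})\big)\,\omega_X(\varepsilon).$$

(iii) *If $X=\ell_p$ or $X=L_p[0,1]$, then, as $\varepsilon\to0$,*
$$\theta_X(\varepsilon)\sim\Big(\frac{2\varepsilon}{p-1}\Big)^{1/2}\quad(1<p\le2),\qquad\theta_X(\varepsilon)\sim(p\varepsilon)^{1/p}\quad(2\le p<\infty).$$

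*Proof.* (i) Let $0<\eta<\sqrt{2\varepsilon+\varepsilon^2}$, and choose $\tau\in(0,1)$ with
$$(1+\tau)\sqrt{1+\eta^2}\le L:=1+\varepsilon-\tau.$$
Consider a deterministic method with $N$ evaluations. Take a subspace $Y$ of dimension $N+2$ from Lemma 2.4 and a vector $v\in Y$ with $\|v\|=\eta$. Let $Z$ be the Euclidean orthogonal complement of $v$ in $Y$. Every $z\in Z$ with $\|z\|=1$ satisfies
$$\|z\pm v\|\le(1+\tau)\sqrt{|z|^2+|v|^2}\le L.$$

Run the method on the constant mappings $v$ and $-v$ to obtain $x^1,\dots,x^{N+1}$. A closed ball of radius $1-\tau$ cannot contain two antipodal unit vectors. Since $\dim Z=N+1$, Lemma 2.5 gives a unit vector $z\in Z$ with $\|x^k-z\|>1-\tau$ for all $k$.

Apply Lemma 2.7 with $g(x)=\max\{0,1-\tau-\|x-z\|\}$. This function vanishes at every $x^k$. So the method has the same run on $S_\pm$, and its output has residual at least $\eta$. Equality in Hilbert spaces follows from Theorem 3.2(ii).

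(ii) By induction, $X$ contains $\ell_p^d(X)$ as the range of a projection of norm one for every $d=2^k$. Apply Theorem 3.1 with $E=X$, with $\sigma$ arbitrarily small, and with $d$ large in terms of $N$, $\sigma$ and $\varepsilon$. This gives $\theta_X(\varepsilon)\ge\omega_X(\varepsilon)$.

Part (i) and Theorem 3.2(i) give $\sqrt{2\varepsilon}\le\theta_X(\varepsilon)\le8\omega_X(\varepsilon)$. Thus $\sqrt{\varepsilon/\omega_X(\varepsilon)}=O(\varepsilon^{1/4})$, and Theorem 3.2(i) yields the upper bound.

(iii) These spaces are isometric to $X\oplus_pX$, so the claim follows from (ii) and Lemma 2.2. □

Part (ii) also covers $\ell_p(E)$ and $L_p([0,1];E)$ for every nonzero Banach space $E$, as well as the Schatten classes.

We now return to the operators of [4]. For $1<p<\infty$, the space $\ell_p^{2d}$ is uniformly convex and $q$-uniformly smooth with $q=\min\{p,2\}$. Constant operators are inverse strongly accretive with every constant, so they meet the step size restrictions of [4] for all $\mu_1,\mu_2,\lambda>0$.

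**Theorem 3.5.** *Let $X=\ell_p^{2d}$ with $1<p<\infty$, let $0<\varepsilon\le1$, and let $\mu_1,\mu_2,\lambda>0$. There are a sunny nonexpansive retract $C$, constant operators $A,A_1,A_2$, and a finite family of $m$-accretive operators $B_\xi$ with domain $C$, with the following properties.*

(i) *For each $B=B_\xi$, the mappings (1.1) and (1.2) are $\varepsilon$-consistent, and each of them has a fixed point.*

(ii) *Suppose that a randomized method knows $C,A,A_1,A_2$ and makes $N$ requests, each for a set $Bx$ or for a point $J^B_\nu x$ with any $\nu>0$. Then, for some $B=B_\xi$, its output in $C$ satisfies*
$$r\ge\tfrac16\,\omega_p(\varepsilon)$$
*with probability at least $1-(N+1)e^{-\varepsilon^2d/8}$.*

*Proof.* Use the construction of Theorem 3.1 with $E=\ell_p^2$, $P=I$, $\sigma=1/2$, and the extremal vectors of Lemma 2.2 as $u,w'$. Then $\|v\|=\omega_p(\varepsilon)/2$. Write $x=(s,t)\in\mathbb R^d\times\mathbb R^d$ if $x_i=s_iu+t_iw$ for all $i$. Thus $z_\xi=(\xi,0)$ and $v=(0,\mathbf 1)$.

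In these coordinates the norm is even and convex in each variable. Consequently, it is nondecreasing in the absolute value of each coordinate, and each coordinate of $Jx$ is a nonnegative multiple of the corresponding coordinate of $x$.

Let $C=\mathbb R^d\times[0,1]^d$. Truncating every $t_i$ to $[0,1]$ defines a sunny nonexpansive retraction $\Pi_C$. Put $A=A_2=0$ and $A_1=v/\mu_1$. Then $G(s,t)=(s,0)$ on $C$.

For $y\in C$, let $\mathcal N(y)=\{a:\Pi_C(y+a)=y\}$, the coordinatewise normal cone. It is monotone in each coordinate, so it is accretive by the property of $J$ just noted. Since $S^\xi_+$ is nonexpansive, the operator
$$B_\xi=\lambda^{-1}(I-S^\xi_+)+\mathcal N$$
is accretive too. With $k=\nu/\lambda$, the inclusion $x\in y+\nu B_\xi y$ is equivalent to
$$y=\Pi_C\Big(\frac{x+kS^\xi_+y}{1+k}\Big).\tag{3.3}$$
The right side is a contraction in $y$. Hence (3.3) has a unique solution for every $x\in X$, and $B_\xi$ is $m$-accretive.

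The range of $S^\xi_+$ lies in $[v,z_\xi]\subset C$. Therefore
$$Tx=\tfrac12(x+S^\xi_+Tx),\qquad x\in C.\tag{3.4}$$
This gives $2\|Tz_\xi-z_\xi\|\le\|Tz_\xi-z_\xi\|+\varepsilon$. Since $Gz_\xi=z_\xi$, one has $r(z_\xi)\le\varepsilon$. Moreover, $S^\xi_+$ has a fixed point on the segment $[v,z_\xi]$, and this point is a zero of $B_\xi$. This proves (i).

For (ii), define $B_0$ in the same way, with the constant mapping $v$ in place of $S^\xi_+$. If $g_\xi(x)=0$, then $B_\xi x=B_0x$. If $g_\xi(J^{B_0}_\nu x)=0$, then $J^{B_\xi}_\nu x=J^{B_0}_\nu x$, by uniqueness in (3.3).

Fix the random choices of the method, run it on $B_0$, and count its output $x=(s,t)$ as one more resolvent request, with $\nu=\lambda$. By Lemma 2.3, for uniformly distributed $\xi$, all $N+1$ answers agree with those for $B_\xi$ with probability at least $1-(N+1)e^{-\varepsilon^2d/8}$. In that event the method has the same output for $B_\xi$, and $Tx=(x+v)/2$. Hence
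$$\|v\|\le\|(0,t)\|+\|(0,\mathbf 1-t)\|\le\|x-Gx\|+\|x-v\|\le3r(x).$$
Averaging as in Theorem 3.1 completes the proof. □

**Remark 3.6.** The barrier also applies to exactly solvable problems with inexact data. Replace $A=0$ by the constant operator $A=\lambda^{-1}(S^\xi_+z_\xi-z_\xi)$. Then $z_\xi\in\Omega$, so all assumptions of [4] on the data hold. The value $0$ approximates $\lambda A$ within $\varepsilon$, and the replacement changes $T$ by at most $\varepsilon$. A method that receives this approximate value therefore has true residual at least $\omega_p(\varepsilon)/6-\varepsilon$, with the probability stated in Theorem 3.5.

Next we show that iteration (1.3) reaches the barrier up to a constant.

**Theorem 3.7.** *Let $X$ be any Banach space, $0<\varepsilon\le1$ and $N=\lceil1/\varepsilon\rceil$. Let $T,G:C\to C$ be $\varepsilon$-consistent, let $f:C\to C$ be a contraction with constant $\delta<1$, and let $x_0\in C$, with $\|x_0\|\le1$ and $\|f(0)\|\le1$. Suppose that the weights in (1.3) lie in $[0,1]$ and that, for some $b,\Lambda>0$,*

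(i) *$\alpha_n+\beta_n+\gamma_n=1$ and $\alpha_n\le\Lambda/(n+1)$;*

(ii) *$\beta_n$, $\gamma_n$, $t_n$, $1-t_n$ and $1-\delta_n$ are all at least $b$.*

*Then*
$$\min_{n<2N}r(x_n)\le M\,\omega_X(\varepsilon),$$
*where $M$ depends only on $b,\Lambda,\delta$. This remains true if the equation for $y_n\in C$ holds only up to an error of norm at most $\varepsilon$.*

*Proof.* All implied constants depend only on $b,\Lambda,\delta$. Fix $z$ as in (3.1), and put $D_n=\|x_n-z\|$ and $E_n=\|y_n-z\|$. Since $\|f(z)-z\|\le3$, estimate (3.1) gives
$$E_n\le\alpha_n(\delta D_n+3)+\beta_nD_n+\gamma_n\big(t_nD_n+(1-t_n)E_n\big)+3\varepsilon.$$
Let $c_n=1-\gamma_n(1-t_n)\ge b$, $a_n=\alpha_n(1-\delta)/c_n\in[0,1]$ and $R=3/(1-\delta)$. Rearranging, one has
$$E_n\le(1-a_n)D_n+a_nR+3\varepsilon/b.\tag{3.5}$$
One also has
$$D_{n+1}\le\delta_nD_n+(1-\delta_n)E_n+\varepsilon.\tag{3.6}$$
Thus $D_{n+1}\le\max\{D_n,R\}+4\varepsilon/b$. As $D_0\le R$, it follows that $D_n\le R+16/b$ for $n\le2N$.

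By telescoping, there is an $n\in[N,2N)$ with $D_n-D_{n+1}\le D_N/N=O(\varepsilon)$. Fix this $n$, and note that $\alpha_n\le\Lambda\varepsilon$. By (3.5) and (3.1), the points $x_n$, $y_n$, $Gy_n$, $w_n$ and $Tw_n$ all lie within $D_n+O(\varepsilon)$ of $z$.

In the other direction, (3.6) gives $E_n\ge D_n-O(\varepsilon)$. Put $y'=(1-\gamma_n)x_n+\gamma_nTw_n$. Since $\|y'-y_n\|\le\alpha_n\|f(x_n)-x_n\|+\varepsilon=O(\varepsilon)$, one gets
$$D_n-O(\varepsilon)\le\|y'-z\|\le(1-\gamma_n)D_n+\gamma_n(\|w_n-z\|+\varepsilon).$$
Hence also $\|w_n-z\|\ge D_n-O(\varepsilon)$.

Now apply Lemma 2.1(c) to the convex combinations $y'-z$ and $w_n-z$, whose weights lie in $[b,1-b]$. Together with Lemma 2.1(a), this yields
$$\|x_n-Tw_n\|+\|x_n-Gy_n\|=O(\omega_X(\varepsilon)).$$
Since $\varepsilon\le\omega_X(\varepsilon)$, the same bound holds for $\|y_n-x_n\|$ and $\|w_n-x_n\|$. As $T$ and $G$ are nonexpansive, $r(x_n)=O(\omega_X(\varepsilon))$. □

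The implicit step in (1.3) is a fixed point equation for a contraction with constant at most $1-b$. So $O(\log(2/\varepsilon))$ inner iterations from $x_n$ give the accuracy allowed in Theorem 3.7, and the whole computation uses $O(\varepsilon^{-1}\log(2/\varepsilon))$ evaluations. By Theorem 3.5, improving its guarantee in $\ell_p^{2d}$ by more than a constant factor requires exponentially many evaluations in $d$.

Finally, we show that a sharp barrier remains when the operators are given explicitly. A proper convex function $\varphi$ on Euclidean space is *given polyhedrally* if its epigraph is presented as a coordinate projection of a rational polyhedron described by inequalities. Put $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$. The mappings $G=\operatorname{prox}_{\varphi_+}$ and $T=\operatorname{prox}_{\varphi_-}$ have the form (1.1)–(1.2), with
$$C=X,\quad A_1=I-\operatorname{prox}_{\varphi_+},\quad A=A_2=0,\quad B=\partial\varphi_-,\quad\mu_1=\lambda=1.$$

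**Theorem 3.8.** *Fix rational numbers $\varepsilon,\eta>0$. Let the input consist of two polyhedrally given functions $\varphi_\pm$ on a Euclidean space, and let $G=\operatorname{prox}_{\varphi_+}$ and $T=\operatorname{prox}_{\varphi_-}$.*

(i) *If $\eta>\sqrt{\varepsilon+\varepsilon^2}$, then a point with $r\le\eta$ can be found in polynomial time for every $\varepsilon$-consistent input.*

(ii) *If $\eta<\sqrt{\varepsilon+\varepsilon^2}$, then it is NP-hard to distinguish $\varepsilon$-consistent inputs from inputs with $r\ge\eta$ on the whole space.*

*Proof.* (i) The reflections $2T-I$ and $2G-I$ are nonexpansive and have residual $2r$. Apply Theorem 3.2(ii) to them, with $2\varepsilon$ and $2\eta$. The number of steps does not depend on the input. Each evaluation is a rational convex quadratic program, which can be solved exactly in polynomial time [22].

(ii) Put $\kappa=2\varepsilon/(1+2\varepsilon)$, $a=\kappa/2$ and $b=\kappa\eta$. Since $\frac14+\eta^2<(\frac12+\varepsilon)^2$, one has $a^2+b^2<\varepsilon^2$ and
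$$\tau:=a(1-a)-(\eta-b)^2=\tfrac14-(1-\kappa)^2\big(\tfrac14+\eta^2\big)>0.$$
Let $K$ be a polytope from Lemma 2.6 for this $\tau$, and let $h_K(y)=\max_{k\in K}\langle k,y\rangle$. On $Q=K\times[-\eta,\eta]$, define
$$\varphi_\pm(y,s)=\max\big\{\eta(\eta\pm s),\ a\,h_K(y)+b(\eta\pm s)-\tau\big\},$$
and put $\varphi_\pm=+\infty$ outside $Q$. Linear programming duality for $h_K$ gives polyhedral presentations of these functions in polynomial time.

Suppose first that $\|y\|^2\le\tau$ on $K$. Then $ah_K\le\tau$ on $K$. Since $b\le\eta$, one has $\varphi_\pm=\eta(\eta\pm s)$ on $Q$. The last coordinate of $\operatorname{prox}_{\varphi_\pm}(y,s)$ is therefore the truncation of $s\mp\eta$ to $[-\eta,\eta]$. So $G$ moves every point with $s\ge0$ by at least $\eta$, and $T$ does the same to every point with $s\le0$. Hence $r\ge\eta$ everywhere.

Suppose next that $K$ contains a unit vector $\xi$. Put $z=(\xi,0)$ and $x_\pm=((1-a)\xi,\mp b)\in Q$. One has $h_K((1-a)\xi)=1-a$. By the choice of $\tau$, both terms in the maximum equal $\eta(\eta-b)$ at $x_\pm$. Thus the affine function
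$$(y,s)\mapsto a\langle\xi,y\rangle+b(\eta\pm s)-\tau$$
lies below $\varphi_\pm$ and agrees with it at $x_\pm$. It follows that
$$z-x_\pm=(a\xi,\pm b)\in\partial\varphi_\pm(x_\pm),$$
that is, $\operatorname{prox}_{\varphi_\pm}z=x_\pm$. Therefore $\|z\|=1$ and $r(z)=\sqrt{a^2+b^2}<\varepsilon$. Lemma 2.6 completes the proof. □

**Remark 3.9.** For $p\ne2$, Theorem 3.4 determines $\theta_{\ell_p}(\varepsilon)$ up to a factor that tends to one as $\varepsilon\to0$. We do not know whether $\theta_{\ell_p}(\varepsilon)=\omega_p(\varepsilon)$ for each fixed $\varepsilon$. The factor $6$ in Theorem 3.5 is not claimed to be optimal.

## References

[1] V.D. Milman, Geometric theory of Banach spaces. Part II. Geometry of the unit sphere, Russian Math. Surveys 26 (1971), no. 6, 79-163.

[2] K. Aoyama, H. Iiduka, W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, Fixed Point Theory Appl. 2006 (2006), Article ID 35390.

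[3] Y.L. Song, L.C. Ceng, A general iteration scheme for variational inequality problem and common fixed point problems of nonexpansive mappings in q-uniformly smooth Banach spaces, J. Global Optim. 57 (2013), 1327-1348.

[4] Y. Yang, Viscosity approximation methods for zeros of accretive operators, J. Nonlinear Funct. Anal. 2019 (2019), Article ID 49.

[5] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640-660.

[6] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

[7] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[8] J. Diakonikolas, C. Guzmán, D. Martínez-Rubio, Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, arXiv:2612.31196, 2026.

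[9] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251-262.

[10] U. Kohlenbach, On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces, Israel J. Math. 216 (2016), 215-246.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] Y. Singer, J. Vondrák, Information-theoretic lower bounds for convex optimization with erroneous oracles, Advances in Neural Information Processing Systems 28, 2015.

[13] J.A. Clarkson, Uniformly convex spaces, Trans. Amer. Math. Soc. 40 (1936), 396-414.

[14] O. Hanner, On the uniform convexity of $L^p$ and $l^p$, Ark. Mat. 3 (1956), 239-244.

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13-30.

[16] A. Dvoretzky, Some results on convex bodies and Banach spaces, Proceedings of the International Symposium on Linear Spaces, Jerusalem, 1961, 123-160.

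[17] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.

[18] M. Bellare, P. Rogaway, The complexity of approximating a nonlinear program, Math. Programming 69 (1995), 429-441.

[19] A. Brieden, Geometric optimization problems likely not contained in APX, Discrete Comput. Geom. 28 (2002), 201-209.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998), 501-555.

[21] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998), 763-803.

[22] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980), no. 5, 223-228.
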